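# Auditing Online Regression and the Three Mistake Rates of Model-Based Reinforcement Learning with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression algorithm that "knows what it knows" (KWIK) yields an agent that acts near-optimally on all but polynomially many steps. We prove a converse and determine what remains possible for bounded function classes that have no such algorithm. The setting is one trajectory of a discounted Markov Decision Process (MDP) with finitely many actions, known features and rewards, and additive standard Gaussian noise. Bounds are worst-case over features and rewards, and computation is unrestricted.

Ignoring factors polynomial in the problem parameters and $\ln T$, the best exponent of $T$ in the number of $\epsilon$-suboptimal steps among the first $T$ is always $0$, $1/2$ or $1$. It is $0$ exactly when the class is KWIK-learnable, and at most $1/2$ exactly when its star number is polynomial. For classes of polynomial pseudo-dimension, we find the optimal number of such steps at every $T$, up to the same kind of factors and a polynomial change of scale.

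## Introduction

Strehl and Littman (2007) introduced KWIK regression in order to explore MDPs with linearly parameterized dynamics and Gaussian noise. Their agent needs no resets, and it makes only polynomially many *mistakes*, meaning steps at which its behavior is not near-optimal. They regarded linear functions as a first example. Their stated goal was a general way of using regression algorithms inside model-based reinforcement learning (RL).

That goal raises three questions. Which function classes can replace the linear one? Is the KWIK property needed, or is it only convenient for the proof? If a class lacks it, how often must an agent err?

We answer these questions for Gaussian noise, finite action sets and worst-case known features and rewards, without regard to computation. The answers use the eluder dimension and the star number, both defined below.

| Function class | Best exponent of $T$ in the number of mistakes | Example |
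|---|---|---|
| KWIK-learnable (polynomial eluder dimension) | $0$ | linear |
| Polynomial star number, not KWIK-learnable | $1/2$ | linear with one unknown breakpoint |
| All others | $1$ | linear with two unknown breakpoints |

Thus, if a class always admits an agent with a polynomial times $T^{0.49}$ mistakes, it has a KWIK algorithm. If it admits a polynomial times $T^{0.99}$, it also admits $T^{1/2}$.

Behind this classification is a formula. We use a dimension $D(b)$ that equals the star number at $b=1$ and the eluder dimension at $b=\infty$. For classes of polynomial pseudo-dimension, the optimal number of mistakes is $\min\{T,\min_b[D(b)+T/b]\}$, up to the factors and change of scale given in Theorems 2 and 3. The agent that attains it uses a regression algorithm with no measure of confidence. A separate procedure, the *auditor*, decides how often to test the regression algorithm's forecasts.

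Section 1 poses and solves the auditing problem and collects three facts about regression. Section 2 builds the agent, proves the lower bound and derives the classification.

# 1 Auditing Online Regression

Let $\mathcal G$ be a class of measurable functions from a set $Z$ to $[-1,1]$. For measurability only, we assume that it has a countable subset that is dense under pointwise convergence. Scales such as $\alpha,\eta,\epsilon$ lie in $(0,1]$. The letter $C$ denotes absolute constants, and $\Phi$ is the standard normal distribution function.

**Definition 1** *Let $b\in\{1,2,\dots,\infty\}$. An **$(\alpha,b)$-sequence** of length $m$ consists of a center $g_0\in\mathcal G$ and items $j=1,\dots,m$. Item $j$ has an input $z_j$, a function $g_j\in\mathcal G$ and an integer stage $1\le s_j\le b$. With $\Delta_j=g_j-g_0$, we require*

$$|\Delta_j(z_j)|>\alpha\qquad\text{and}\qquad\sum_{l\ne j,\ s_l\le s_j}\Delta_j(z_l)^2\le\alpha^2 .$$

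*Let $D_\alpha(b)$ be the supremum of the possible lengths, or $1$ if that supremum is $0$. Put*

$$\Psi_\alpha(T)=\min\Big\{T,\ \min_b\,[D_\alpha(b)+T/b]\Big\}.$$

The number $D_\alpha(1)$ is the *star number*, and $D_\alpha(\infty)$ is the *eluder dimension*, in the fixed-scale forms of Foster et al. (2020) and Li et al. (2022). Deleting items preserves both conditions of the definition. Splitting the stages into groups, or giving each item its own stage, therefore shows that

$$D_\alpha(b')\le\lceil b'/b\rceil D_\alpha(b)\quad(b,b'<\infty),\qquad D_\alpha(b)\ge\min\{b,D_\alpha(\infty)\}.\tag{1}$$

Now consider a forecaster whose predictions can be tested at a cost, with the available tests changing over time. We want to test rarely, while ensuring that a detectable error does not last long.

**Definition 2 (Audit Problem)** *Fix a finite set $\mathcal C\subseteq\mathcal G$. In each round $t=1,\dots,T$, the auditor receives a forecast $h_t:Z\to[-1,1]$ and a set of **rivals** $\mathcal R_t\subseteq\mathcal C$. For each rival $c$ it also receives a **test** $\mu_{t,c}$, which is a probability distribution concentrated on $\{z:|c(z)-h_t(z)|>2\alpha\}$. These objects may be chosen in any way. The auditor returns a rate $p_t\in[0,1]$ and, if $p_t>0$, a distribution $\lambda_t$ on $\mathcal R_t$.*

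Write $\|\cdot\|_t$ for the $L^2$ norm under the mixture $\sum_c\lambda_t(c)\mu_{t,c}$. Given a slack $\tau>0$, define the *charge* of $c\in\mathcal C$ by

$$I_t(c)=\sum_{t'\le t}p_{t'}\big(\|c-h_{t'}\|_{t'}^2-\tau\big)_+ .$$

In the application, tests are carried out at a rate proportional to $p_t$. A good forecaster then keeps the charge of the true function small.

## 1.1 Solution

---

**Algorithm 1** Auditor

0. **Inputs:** $\mathcal C$, $\alpha$, $T$, $b$, and a threshold $\beta\ge1$.
1. Set $D=D_\alpha(b)$, $N=D+\sqrt{TD/b}$ and $\tau=\alpha^2/(128D)$.
2. In round $t$, call a rival $c$ *active* if $I_{t-1}(c)\le\beta$. If none is active, return $p_t=0$.
3. Otherwise, choose a distribution $\lambda_t$ on the active rivals such that every active rival $c$ satisfies
$$\|c-h_t\|_t^2\ \ge\ v_t:=\sum_{c'}\lambda_t(c')\|c'-h_t\|_t^2 .$$
4. Return $\lambda_t$ and $p_t=\alpha^2/(16Nv_t)$.

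---

**Theorem 1** *Suppose $D<\infty$. If $c^*\in\mathcal C$ satisfies $I_T(c^*)\le\beta$, then $c^*$ is a rival in at most $32\beta N/\alpha^2$ rounds, and $\sum_tp_t\le128\beta N/\alpha^2$.*

The number $v_t$ measures the evidence that one test gives against every active rival at once. When it is small, the rivals need separate tests, and the auditor raises its rate. Each active rival is then charged on the order of $\alpha^2/N$ per round. The main point of the theorem is that the rate cannot be high too often, because the tests would then contain a long $(\alpha,b)$-sequence.

## 1.2 Analysis

We first show that the algorithm is well defined.

**Lemma 1** *The distribution in line 3 exists, and $v_t\ge\alpha^2/(16D)$. Hence $p_t\le1$ and $v_t\ge2\tau$.*

**Proof:** Consider the symmetric two-player game on the active rivals in which playing $c$ against $c'$ costs $\int(c-h_t)^2d\mu_{t,c'}$. Every finite symmetric game has a symmetric mixed equilibrium (Nash, 1951). The equilibrium condition is line 3.

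Draw $c_0,\dots,c_{2D}$ independently from $\lambda_t$, and draw $z_j\sim\mu_{t,c_j}$ for $j\ge1$. For $l\ne j$ we have $E(c_j-h_t)^2(z_l)=v_t$. Keep an index $j\ge1$ if

$$|c_0-h_t|(z_j)\le\alpha\qquad\text{and}\qquad\sum_{l\ge1,\ l\ne j}(c_j-c_0)^2(z_l)\le\alpha^2 .$$

By Markov's inequality, $j$ is discarded with probability at most $(1+4(2D-1))v_t/\alpha^2\le8Dv_t/\alpha^2$. The kept indices form an $(\alpha,1)$-sequence with center $c_0$. So $2D(1-8Dv_t/\alpha^2)\le D_\alpha(1)\le D$, which gives the claim. $\square$

**Proof:** (of Theorem 1)

Fix the entire run. Put $a=\alpha^2/(32\beta)$ and $e_t=\|c^*-h_t\|_t^2$. Call a round with $p_t>0$ *costly* if $e_t\ge v_t$, and *cheap* otherwise.

**Step 1.** A costly round adds at least $p_tv_t/2=\alpha^2/(32N)$ to the charge of $c^*$. So there are at most $N/a$ costly rounds. Whenever $c^*$ is a rival it is active, and line 3 makes the round costly. This proves the first claim. For the second, it remains to show that the rates of the cheap rounds sum to at most $3N/a$.

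**Step 2.** Suppose they do not. Since $p_t\le1$, some set $J$ of cheap rounds has $P=\sum_{t\in J}p_t\in[3N/a,4N/a]$.

Select each round of $J$ independently with probability $q=D/N^2$. Note that $qN\le1$ and $qT\le b$. In each selected round $t$, draw a Poisson number, with mean $aNp_t$, of independent pairs $(c,z)$ with $c\sim\lambda_t$ and $z\sim\mu_{t,c}$. The expected number of pairs is $\Lambda=qaNP\in[3D,4D]$, and

$$qaN(\beta+\tau P)\le a\beta+\tau\Lambda\le\alpha^2/16.\tag{2}$$

Define the *load* of a pair $(c,z)$ from round $t$ as the sum of $(c-c^*)^2(z')$ over all other pairs $(c',z')$ from rounds up to and including $t$. Delete the pair if $|c^*-h_t|(z)>\alpha$ or if its load exceeds $\alpha^2$.

**Step 3.** We have $\sum_{t\in J}p_te_t\le\beta+\tau P$. By Markov's inequality and (2), the first rule deletes at most $1/16$ pairs in expectation.

For the second rule, any $c$ drawn in round $t$ is active, so $I_{t-1}(c)\le\beta$. Its expected load from earlier rounds is therefore

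$$qaN\sum_{t'\in J,\ t'<t}p_{t'}\|c-c^*\|_{t'}^2\ \le\ 4qaN(\beta+\tau P)\ \le\ \alpha^2/4 .$$

A Poisson variable $K$ satisfies $E[K(K-1)]=(EK)^2$. So the expected total load arising within rounds is at most

$$\sum_{t\in J}q(aNp_t)^2(2v_t+2e_t)\ \le\ \Lambda a\alpha^2/4\ \le\ \Lambda\alpha^2/128 .$$

The second rule thus deletes at most $0.26\Lambda$ pairs in expectation. The expected number of survivors is at least $0.74\cdot3D-1/16>2D$.

The survivors satisfy Definition 1 with center $c^*$ and the selected rounds as stages. If $b'$ rounds were selected, (1) shows that there are at most $(b'/b+1)D$ survivors. Since $Eb'\le b$, their expected number is at most $2D$. This is a contradiction. $\square$

## 1.3 Notes

The application needs three facts about regression. The first gives a forecaster whose loss does not accumulate when $\mathcal C$ only approximates the true function.

**Lemma 2** *For finite $\mathcal C$ and $\eta>0$, there is an online regression algorithm with the following property. Suppose it receives a bounded number of examples $(z_k,y_k)$, where $z_k$ is chosen adaptively, $g\in\mathcal G$, and $y_k$ is $g(z_k)$ plus fresh standard normal noise. Let $h_k$ be its forecast before example $k$. Then, for every $c^*\in\mathcal C$,*

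$$E\sum_k\big(|g-h_k|(z_k)-2\eta\big)_+^2\ \le\ 25\Big(\ln|\mathcal C|+E\,\#\{k:|g-c^*|(z_k)>\eta\}\Big).\tag{3}$$

**Proof:** Let $\psi(v)=\operatorname{sign}(v)(|v|-\eta)_+$. Keep weights $\omega(c)$, initially $1$. Let $h(z)$ be the smallest $y\in[-1,1]$ with $\sum_c\omega(c)\psi(c(z)-y)=0$. It exists by continuity. On example $(z,y)$, put $\zeta=\operatorname{sign}(y-h(z))$ and multiply $\omega(c)$ by $1+\zeta\psi(c(z)-h(z))/5$. The total weight never changes, so $\ln\omega(c^*)\le\ln|\mathcal C|$.

Write $\psi^*=\psi(c^*(z)-h(z))$, and let $\ell\le4$ be the current term on the left of (3). Suppose $|g-c^*|(z)\le\eta$. Then $(\psi^*)^2\ge\ell$. If $\psi^*\ne0$, then $g(z)-h(z)$ has the sign of $\psi^*$ and at least its magnitude. Also $E\zeta=2\Phi(g(z)-h(z))-1$, and $2\Phi(v)-1\ge2v/5$ on $[0,2]$. Using $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, we find that $\ln\omega(c^*)$ gains at least $(\psi^*)^2/25\ge\ell/25$ in conditional expectation.

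On any other example the gain is at least $\ln0.6\ge\ell/25-1$. Summing proves (3). $\square$

The second fact bounds the richness of the class on finite sets. Recall that the pseudo-dimension $\operatorname{Pdim}\mathcal G$ is the VC dimension of the sets $\{(z,y):g(z)\ge y\}$. Put

$$W_\eta=\min\{D_\eta(1),\ \max(1,\operatorname{Pdim}\mathcal G)\}.$$

**Lemma 3** *Let $W=W_\eta<\infty$. Given $k\ge2$ inputs, $\mathcal G$ can be split into at most $\exp(CW\ln^2(kW/\eta))$ cells, such that functions in one cell differ by at most $\eta$ on these inputs.*

**Proof:** Suppose $\operatorname{Pdim}\mathcal G\le W$. Compare each $g(z)$ with a grid of spacing $\eta$. This makes at most $3k/\eta$ comparisons, and Sauer's lemma allows at most $(3k/\eta+1)^W$ outcomes.

Otherwise $W=D_\eta(1)$. Put $\kappa=\eta/\sqrt{2W}$ and fix $g$. Say that a list $Q$ *pins* $z$ if every $g'\in\mathcal G$ within $\kappa$ of $g$ on $Q$ is within $\eta$ of $g$ at $z$. In any list of $2W+1$ inputs, the entries not pinned by the others form an $(\eta,1)$-sequence, so there are at most $W$ of them. By exchangeability, $2W$ independent uniform draws from a finite set pin at least half of it on average.

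Repeating this on the remainder gives a list of at most $2W(\log_2k+1)$ of our inputs that pins all $k$. Assign $g$ to a cell according to this list and the intervals of length $\kappa$ that contain its values on the list. Counting these descriptions proves the bound. $\square$

The third fact concerns KWIK learning. A *KWIK algorithm* keeps a predictor $Z\to[-1,1]\cup\{\emptyset\}$. An adversary who sees the past chooses inputs. When the predictor returns $\emptyset$ on the chosen input $z$, the algorithm sees $g(z)$ plus fresh standard normal noise and may change its predictor. The algorithm has *bound* $m$ at $(\epsilon,\delta)$ if, for every $g\in\mathcal G$, with probability at least $1-\delta$ it abstains at most $m$ times and all numerical values of all its predictors are within $\epsilon$ of $g$.

**Lemma 4** *Put $D=D_\epsilon(\infty)$, $\eta=\epsilon^2/(104D)$ and $D'=D_\eta(\infty)$. If $D$ and $D'$ are finite, some KWIK algorithm has bound $m=\lceil CD'\eta^{-2}\ln(D'/(\eta\delta))\rceil$.*

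**Proof:** Let $z_j$ and $w_j$ be the inputs and noises at the abstentions, and put $\Gamma=8\eta m$. We first show that, with probability at least $1-\delta$,

$$2\Big|\sum_{j\le k}w_j(g'-g)(z_j)\Big|\le\Gamma\quad\text{for all }k\le m,\ g'\in\mathcal G.\tag{4}$$

Put $\kappa=\eta/\sqrt{D'}$. A *script* is a list of at most $D'$ records, each consisting of an index $j\le m$ and a value from a grid of spacing $\kappa/2$. There are at most $(7m/\kappa)^{D'}$ scripts. A script predicts at $z_k$ using a member of $\mathcal G$, selected by a fixed rule, that is strictly within $\kappa/2$ of the recorded value at each recorded $z_j$ with $j<k$. It predicts $0$ if there is no such member.

For each $g'$, some script stays within $\eta$ of $g'$ on all the inputs. To build it, record the rounded value of $g'$ whenever the prediction misses by more than $\eta$, and let the script output the recorded value at a recorded index. At most $D'$ records are needed, since $D'+1$ of them would give an $(\eta,\infty)$-sequence with center $g'$.

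For a fixed script with outputs $\hat y_j$, the sums $\sum_{j\le k}w_j(\hat y_j-g(z_j))$ form a martingale whose increments are conditionally normal with variance at most $4$. Its absolute value exceeds $\Gamma/4$ by time $m$ with probability at most $2e^{-\eta^2m/2}$. Also, $\sum_{j\le m}|w_j|\le2m$ except with probability $e^{-m/2}$. Replacing the script by $g'$ then changes the sum by at most $2\eta m=\Gamma/4$. A union bound gives (4).

Let $\mathcal V$ consist of the functions whose squared error on the data is less than the infimum plus $2\Gamma$. At $z$, predict the midpoint of the range of $\mathcal V$ if that range has length at most $2\epsilon$, and return $\emptyset$ otherwise. Under (4), $g\in\mathcal V$, so predictions are accurate. Moreover, every $g'\in\mathcal V$ satisfies $\sum_j(g'-g)^2(z_j)\le3\Gamma$.

Suppose there are $m$ abstentions. The $k$th has a witness $g_k$ with $|g_k-g|(z_k)>\epsilon$ and $\sum_{j<k}(g_k-g)^2(z_j)\le3\Gamma$. Retain each index independently with probability $\epsilon^2/(6\Gamma)\le1$. Then delete each index whose sum over retained predecessors exceeds $\epsilon^2$. This leaves an $(\epsilon,\infty)$-sequence of expected length at least $m\epsilon^2/(12\Gamma)=13D/12$, a contradiction. $\square$

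## 1.4 Related Work

The eluder dimension is due to Russo and Van Roy (2013), and the star number to Hanneke and Yang (2015). Foster et al. (2020) gave the real-valued star number and bounded disagreement coefficients by it. Lemma 1 is a bound of that type. Testing a forecaster at random times goes back to apple tasting (Helmbold et al., 2000). Discarding functions that disagree with a good forecaster is the idea of Abbasi-Yadkori et al. (2012). Theorem 1 adds the variable testing rate and its analysis through stages.

The lemmas of Section 1.3 adapt known methods. Lemma 2 is a form of probabilistic bisection (Horstein, 1963). The halving argument in Lemma 3 follows Kane et al. (2017). Lemma 4 is the confidence-set argument of Russo and Van Roy, with the experts of Ben-David et al. (2009) in place of a covering assumption.

# 2 Application to Reinforcement Learning

We now let an arbitrary class $\mathcal G$ play the role of the linear functions in the model of Strehl and Littman (2007).

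## 2.1 Problem Formulation

A *$\mathcal G$-parameterized MDP* has state space $\mathbb R^d$, a finite action set $A$, a discount factor $\gamma\in[0,1)$ and a measurable reward function with values in $[0,1]$. Its dynamics are

$$x_{t+1}(i)=f_i(\phi_i(x_t,u_t))+w_t(i),\qquad i=1,\dots,d,\tag{5}$$

where the $w_t(i)$ are independent standard normal variables. Only $f_1,\dots,f_d\in\mathcal G$ are unknown. The first state is arbitrary, and there are no resets.

Each measurable feature map $\phi_i$ returns either an input in $Z$ or a number in $[-1,1]$. A number indicates that this part of the dynamics is known. Formally, we adjoin these numbers to $Z$ and set $g(y)=y$ on them for every $g$. This changes neither $D_\alpha(b)$ nor $W_\eta$. Taking $\mathcal G$ linear and all $\phi_i$ equal gives the model of Strehl and Littman, with unit variance and finitely many actions.

The *history* at time $t$ consists of the states through $x_t$ and the agent's earlier actions and coin tosses. Let $V_t$ be the agent's expected discounted return when it continues from this history. Following Kakade (2003), step $t$ is an **$\epsilon$-mistake** if $V_t<V^*(x_t)-\epsilon$.

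**Definition 3** *For a family of classes $(\mathcal G_n)_{n\ge1}$, an exponent $a\in[0,1]$ is **attainable** if there is a polynomial $p$ with the following property. For all $n,T,\epsilon,\delta$ and all known parts of a $\mathcal G_n$-parameterized MDP, some agent makes at most*

$$p\big(n,d,\ln|A|,1/\epsilon,1/\delta,1/(1-\gamma),\ln T\big)\,T^a$$

*$\epsilon$-mistakes in the first $T$ steps, with probability at least $1-\delta$, for every $f_1,\dots,f_d$ and every first state. The family is **PAC-MDP** if a polynomial bound without $T$ can be met over the whole infinite trajectory. It is **KWIK-learnable** if it has KWIK bounds polynomial in $n$, $1/\epsilon$ and $1/\delta$.*

## 2.2 Algorithm

The agent first replaces $\mathcal G$ by a finite set. The noise in the state makes this possible even if $\mathcal G$ has no finite uniform cover.

**Lemma 5** *Let $W=W_\eta<\infty$ and $\xi\in(0,1]$. There is a set $\mathcal C\subseteq\mathcal G$, depending only on known quantities, with*

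$$\ln|\mathcal C|\le CW\big(d+\ln(W|A|/(\eta\xi))\big)^2$$

*and the following property. For all $f_1,\dots,f_d\in\mathcal G$ there are $c_1,\dots,c_d\in\mathcal C$ such that*

$$X=\{x:\ |f_i-c_i|(\phi_i(x,u))>\eta\text{ for some }i,u\}$$

*has probability at most $\xi$ under every normal distribution with identity covariance and mean in $[-1,1]^d$.*

Set

$$\rho=\frac{\epsilon(1-\gamma)}{16},\qquad H=\Big\lceil\frac{\ln(1/\rho)}{1-\gamma}\Big\rceil,\qquad\alpha=\frac{\rho}{4H\sqrt d},\qquad r=\frac{\rho}{Hd}.\tag{6}$$

Given $b$, take $D,N,\tau$ from Algorithm 1. Put $\eta^2=r\tau/(102d^2H)$ and $\xi=\eta^2/(T+H)$, and take $\mathcal C$ from Lemma 5. Finally, put

$$\beta=\frac{1208\,d^3H(\ln|\mathcal C|+2)}{r\delta},\qquad B=\frac{128\beta N}{\alpha^2}.$$

---

**Algorithm 2** Audited model-based agent

For each coordinate $i$, keep a forecaster from Lemma 2 and an auditor. The current forecasts $h_1,\dots,h_d$, substituted for the $f_i$ in (5), define a model $\hat M$. Call time $t$ *free* if no experiment begun earlier is still running. At each free time $t\le T$:

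1. Declare $c\in\mathcal C$ a rival for coordinate $i$ if some policy $\pi_c$ has the following property. When it is run in $\hat M$ from $x_t$, and $z=\phi_i(x,u)$ is taken at a uniformly random one of the first $H$ steps, the event $|c-h_i|(z)>2\alpha$ has probability at least $r$. The test of $c$ is the law of $z$ conditioned on this event.
2. Obtain $p_{t,i}$ and $\lambda_{t,i}$ from each auditor $i$.
3. For each $i$, with probability $p_{t,i}/d$, begin an *experiment* of type $i$. These alternatives are mutually exclusive. In the experiment, draw $c\sim\lambda_{t,i}$ and a uniform $k\in\{1,\dots,H\}$, follow $\pi_c$ for $k$ steps, and give the last transition to all the forecasters.
4. If no experiment begins, act according to a stationary optimal policy $\hat\pi$ of $\hat M$.

An auditor is given an empty set of rivals at times that are not free, and at all times after its rates have summed to more than $B$. No experiment begins after time $T$, and the agent then follows line 4 at free times.

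---

**Theorem 2** *Fix $b$, and suppose $D=D_\alpha(b)$ and $W=W_\eta$ are finite. With probability at least $1-\delta$, the number of $\epsilon$-mistakes of Algorithm 2 in the first $T$ steps is at most*

$$W\big(D+\sqrt{TD/b}\big)\cdot\operatorname{poly}\big(d,\ln|A|,1/\epsilon,1/\delta,1/(1-\gamma),\ln(WDT)\big).$$

*In particular, if $\operatorname{Pdim}\mathcal G\le n$ with $n\ge1$, some agent has the bound $n\,\Psi_\alpha(T)\cdot\operatorname{poly}(d,\ln|A|,1/\epsilon,1/\delta,1/(1-\gamma),\ln(nT))$.*

The same function $\Psi$ gives a lower bound for every class.

**Theorem 3** *Let $\alpha\in(0,1]$, $T\ge2$ and $k=\lceil\log_2(100T)\rceil$. There are features, rewards and a first state, with $|A|=2$, $d=O(\ln^2(T/\alpha))$ and $\gamma=1-1/(4k)$, such that the following holds for $\epsilon=\alpha/(160k)$. For every agent there are $f_1,\dots,f_d\in\mathcal G$ under which, with probability greater than $1/10$, it makes at least $\lfloor\Psi_\alpha(T)/(50k)\rfloor$ $\epsilon$-mistakes in the first $T$ steps.*

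The two theorems relate $\alpha$ to $\epsilon$ by different polynomial factors. For classes with values in $\{-1,1\}$, the function $\Psi_\alpha$ does not depend on $\alpha$, so this difference disappears. The classification below needs no assumption on pseudo-dimension or covering numbers.

**Theorem 4** *Let $(\mathcal G_n)$ be any family of classes.*

*(a) The following are equivalent: some exponent below $1/2$ is attainable; the eluder dimension $D_\alpha(\infty)$ is bounded by a polynomial in $n$ and $1/\alpha$; the family is KWIK-learnable; the family is PAC-MDP.*

*(b) The following are equivalent: some exponent below $1$ is attainable; the star number $D_\alpha(1)$ is bounded by a polynomial in $n$ and $1/\alpha$; the exponent $1/2$ is attainable.*

*Hence the least attainable exponent exists and equals $0$, $1/2$ or $1$.*

All three cases occur. Let the inputs be pairs $(s,v)$ with $s\in[0,1]$ and $v$ in the unit ball of $\mathbb R^n$. Let $g(s,v)=\theta(s)^Tv$, where $\theta$ is a right-continuous step function with values in the unit ball.

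- **No breakpoint.** Linear functions of bounded norm have eluder dimension $O(n\ln(2/\alpha))$ (Russo & Van Roy, 2013; Li et al., 2022). The exponent is $0$.
- **One breakpoint.** Threshold functions make the eluder dimension infinite. Now take an $(\alpha,1)$-sequence whose center breaks at $s_0$. Each $\Delta_j$ is linear in $v$ on an interval that contains item $j$ and has one of the forms $[0,\cdot)$, $[\cdot,s_0)$, $[s_0,\cdot)$ or $[\cdot,1]$. Order the items of each form by distance from the fixed endpoint. They form an eluder sequence for linear functions of norm at most $2$. So the star number is $O(n\ln(2/\alpha))$, and the exponent is $1/2$.
- **Two breakpoints.** Indicators of disjoint intervals make the star number infinite. The exponent is $1$.

## 2.3 Analysis

We use two standard facts about normal distributions with identity covariance whose means are at distance $v$. Their total variation distance is at most $v$, and their Kullback–Leibler (KL) divergence is $v^2/2$.

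**Proof:** (of Lemma 5)

The pointwise supremum of the normal densities in question has integral $(1+2/\sqrt{2\pi})^d\le2^d$. Normalize it to a distribution $\nu$. Let $\mu$ be the law of $\phi_i(x,u)$ for $x\sim\nu$ and uniform $i$ and $u$. Put $\xi'=\xi/(2^dd^2|A|)$, and call $g,g'$ *separated* if $\mu(|g-g'|>\eta)>\xi'$.

Take $m\ge2$ pairwise separated functions. With positive probability, $k=\lceil2\ln m/\xi'\rceil$ draws from $\mu$ show a difference above $\eta$ for every pair. Lemma 3 gives $\ln m\le CW\ln^2(kW/\eta)$, and hence $\ln m\le CW\ln^2(2W/(\eta\xi'))$.

Let $\mathcal C$ be a maximal separated set, and choose $c_i\in\mathcal C$ not separated from $f_i$. Then $\nu(X)\le d^2|A|\xi'=2^{-d}\xi$, as required. $\square$

**Proof:** (of Theorem 2)

We bound the charges, describe when a mistake can occur, and count those times. Fix $c_i$ and $X$ as in Lemma 5. Let $Y$ count the times $t\le T+H$ with $x_t\in X$, so that $EY\le2$. Let $L$ be the total loss of the $d$ forecasters, as measured in (3). Then $EL\le25d(\ln|\mathcal C|+2)$.

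**Step 1.** Fix a free time $t$ and a coordinate $i$ with $p_{t,i}>0$. Let $\ell_{t,i}$ be the expected increase of $L$ if an experiment of type $i$ begins now. Draw $c\sim\lambda_{t,i}$ and run $\pi_c$ for $H$ steps. Let $P$ and $\hat P$ be the resulting laws in the true MDP and in $\hat M$. Let $F\le4dH$ be the sum of $(f_j-h_j)^2(\phi_j(x,u))$ over these steps and all coordinates $j$.

The chain rule gives $\mathrm{KL}(P\|\hat P)\le E_PF/2$. Densities satisfy $\hat p\le2p+2(\sqrt{\hat p}-\sqrt p)^2$, and $\int(\sqrt{\hat p}-\sqrt p)^2\le\mathrm{KL}(P\|\hat P)$. Therefore

$$E_{\hat P}F\le(2+4dH)E_PF\le6dH\,E_PF .$$

Also $E_PF/H\le2\ell_{t,i}+8d\eta^2$, because $v^2\le2(|v|-2\eta)_+^2+8\eta^2$.

Each test conditions on an event of probability at least $r$. Treating states inside and outside $X$ separately, we obtain, in the norm of auditor $i$,

$$r\|c_i-h_i\|_t^2\ \le\ \frac{2E_{\hat P}F}{H}+2\eta^2+4\xi+4\cdot\mathbf 1[x_t\in X]\ \le\ 24dH\ell_{t,i}+r\tau+4\cdot\mathbf 1[x_t\in X].$$

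The slack $\tau$ absorbs the middle term. Since $E\sum_{t,i}p_{t,i}\ell_{t,i}=d\,EL$, the final charges of the $c_i$, each in its own auditor, have total expectation at most

$$(24d^2H\,EL+4d\,EY)/r\ \le\ \beta\delta/2 .$$

With probability at least $1-\delta/2$, all these charges are at most $\beta$. On this event, Theorem 1 shows that no auditor's rates sum to more than $B$. Thus no auditor is cut off, and each $c_i$ is a rival for coordinate $i$ at most $B$ times.

**Step 2.** Suppose that $t$ is free, $x_t\notin X$, and no $c_i$ is a rival for its coordinate. Run any policy in $\hat M$ for $H$ steps from $x_t$. It meets an input with $|c_i-h_i|>2\alpha$, for some $i$, with probability at most $dHr=\rho$. It meets $X$ with probability at most $H\xi\le\rho$. Elsewhere the true and model means are within $3\alpha\sqrt d\le\rho/H$ of each other.

Coupling step by step shows that the two $H$-step laws are within $3\rho$ in total variation. Since $\gamma^H\le\rho$, the policy's two values differ by at most $4\rho/(1-\gamma)=\epsilon/4$. So $\hat\pi$ is $\epsilon/2$-optimal at $x_t$.

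Let $q_t$ be the conditional probability that an experiment begins during $[t,t+H)$. The agent follows $\hat\pi$ until that happens, so

$$V_t\ge V^*(x_t)-\epsilon/2-(q_t+\rho)/(1-\gamma).$$

A mistake at such a time therefore requires $q_t>\rho$.

**Step 3.** The cutoff ensures that the expected number of experiments is at most $B+1\le2B$. Hence the number of times that are not free, and $\sum_tq_t$, each have expectation at most $2HB$. By Markov's inequality, with probability at least $1-\delta/2$, at most $12HB/(\rho\delta)$ times are not free, have $x_t\in X$, or have $q_t>\rho$.

Altogether there are at most $dB+12HB/(\rho\delta)$ mistakes, with probability at least $1-\delta$. Substituting the parameters gives the first bound.

The second bound is trivial if $\Psi_\alpha(T)=T$. Otherwise choose the minimizing $b$. Then $D\le T$, $W\le n$ and $D+\sqrt{TD/b}\le\frac32\Psi_\alpha(T)$. $\square$

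The lower bound must overcome one feature of the mistake criterion. The value $V_t$ averages over the agent's future coin tosses, so trying a bad action with small probability is not a mistake. We therefore put all information behind a run of $k$ separate tolls, each of which the agent may decline.

**Proof:** (of Theorem 3)

**Step 1: the sequence.** Write $\Psi=\Psi_\alpha(T)$ and $K=\lfloor\Psi/(50k)\rfloor$. We may assume $K\ge1$. Note that $k\ge8$.

Let $b$ be the least integer with $D_\alpha(b)\ge T/b$. If $b=1$, then $\Psi\le T/b$. Otherwise $\Psi<2T/(b-1)$. In both cases $\Psi\le4T/b$. Take an $(\alpha,b)$-sequence of length $\lceil T/b\rceil$, and keep only the items $l$ with

$$\sum_{j\ne l,\ s_j\ge s_l}\Delta_j(z_l)^2\le2\alpha^2.\tag{7}$$

These sums average at most $\alpha^2$, so the number $m$ of kept items satisfies $m\ge\Psi/8\ge50K$. Discard empty stages.

**Step 2: the MDP.** Time is divided into rounds of $2k+1$ steps. The stages are presented in order, each for $K$ rounds, and later rewards are zero. This takes at most $bK(2k+1)\le T$ steps. Put $\theta=\alpha/(40k)=4\epsilon$. A round has three parts.

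1. The first $k$ actions earn nothing. They name an item $l$ of the current stage, through a fixed surjection from $\{0,1\}^k$.
2. In each of the next $k$ steps the agent chooses *go* or *quit*. These steps pay $0$ before the first quit and $\theta$ from the first quit onward. If all $k$ choices are go, the last one sets $\phi_1=z_l$. We call this a *probe* of $l$. At all other steps $\phi_1$ is the known number $0$.
3. If there was no probe, the final step pays $1/2$. After a probe it pays $1$ if $x(1)-g_0(z_l)$ has the sign of $\Delta_l(z_l)$, and $0$ otherwise.

These rules need only the time and the actions of the current round, which take $O(k)$ bits. Store each bit in $O(\ln(T/\alpha))$ further coordinates with known means $\pm1$, and read it from the sign of their sum. Invalid strings are treated as the end of the last round. We can make the probability of any misreading in one step at most

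$$\xi_0=\min\{1/(100T),\ \epsilon(1-\gamma)^2/2\}.$$

Let the *ideal* MDP be the one whose noise is conditioned on correct reading. From any history, the values of any agent in the two MDPs differ by at most $\xi_0/(1-\gamma)^2\le\epsilon/2$. So a $(\theta/2)$-mistake in the ideal MDP is an $\epsilon$-mistake in the real one. The laws of the first $T$ steps are within $0.01$ in total variation.

Suppose some agent violates the theorem. From now on we work in the ideal MDP with tolerance $\theta/2$. For every $f_1\in\mathcal G$, the agent makes fewer than $K$ mistakes with probability at least $0.89$. Let $P_j$ be the law when $f_1=g_j$. Choices made in one round do not affect the optimal value at the start of the next.

**Step 3: probes are rare under $g_0$.** Under $g_0$, a probe has expected payoff $1/2$. At each toll step before a quit, choosing go thus loses exactly $\theta$ in optimal action value. If the step is not a mistake, go has conditional probability at most $1/2$.

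A given round therefore contains a probe but no mistake with probability at most $2^{-k}\le1/(100T)$. Hence, with $P_0$-probability at least $0.88$, there are at most $K$ probes in all.

**Step 4: some $g_j$ goes unnoticed.** Let

$$G_j=\{l:\ s_l=s_j,\ |\Delta_j(z_l)|>\alpha/2\}.$$

This set contains $j$. By (7), each $l$ belongs to at most nine of these sets. Let $E_j$ be the event that, by the end of stage $s_j$, there have been at most $K$ probes and none in $G_j$. Then

$$\frac1m\sum_jP_0(E_j)\ge0.88\,(1-9K/m)>0.72 .$$

Stop the history at the end of stage $s_j$, or just before the outcome of a probe that violates $E_j$, whichever comes first. The stopped history determines $E_j$. The KL divergence of its law under $P_0$ from its law under $P_j$ is $\frac12E_0\sum\Delta_j(z_l)^2$, summed over the observed probes. These are among the first $K$ probes, and they have $l\ne j$ and $s_l\le s_j$.

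By (7), the $m$ divergences sum to at most $K\alpha^2\le K$. The inequalities of Pinsker and Jensen bound the average total variation distance by $\sqrt{K/(2m)}\le0.1$. So $P_j(E_j)>0.62$ for some $j$.

**Step 5: missing $g_j$ causes mistakes.** Under $g_j$, consider a round of stage $s_j$. Probing $j$ earns expected discounted reward at least $\gamma^{2k}\Phi(\alpha)$ within the round. Any sequence of actions without a probe in $G_j$ earns at most $k\theta+\gamma^{2k}\Phi(\alpha/2)$. Since $\gamma^{2k}\ge1/2$ and $\Phi(\alpha)-\Phi(\alpha/2)\ge\alpha/10$, the difference is at least $\alpha/20-k\theta=k\theta$.

So if the first step of the round is not a mistake, the round avoids $G_j$ with conditional probability at most $1/(2k)\le1/16$. Apply this to the first such round of the stage, if there is one. With probability at least $0.62-1/16>1/2$, all $K$ rounds of the stage begin with a mistake. This contradicts Step 2. $\square$

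**Proof:** (of Theorem 4)

Suppose $a$ is attainable. Theorem 3, with $\delta=1/10$, gives

$$\Psi_\alpha(T)\le\operatorname{poly}(n,1/\alpha,\ln T)\,T^a.\tag{8}$$

If $D_\alpha(1)\ge T$, then $\Psi_\alpha(T)=T$. If $D_\alpha(\infty)\ge T$, then (1) gives $\Psi_\alpha(T)\ge\sqrt T$. Take $T$ to be a sufficiently large fixed power of $\lceil2n/\alpha\rceil$. Then (8) forces $D_\alpha(1)<T$ when $a<1$, and $D_\alpha(\infty)<T$ when $a<1/2$.

If the star number is polynomial, apply Theorem 2 with $b=1$. The quantities $D$, $1/\eta$ and $W\le D_\eta(1)$ are all polynomial, so $1/2$ is attainable. This proves (b).

If the eluder dimension is polynomial, Lemma 4 shows that the family is KWIK-learnable. It remains to show that KWIK-learnability implies PAC-MDP, which in turn makes $0$ attainable. This is the argument of Strehl and Littman (2007) and Li et al. (2011), included for completeness.

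Use the parameters in (6). Run one KWIK algorithm per coordinate at $(\alpha,\delta/(2d))$, with bound $m$. Call a state-action pair *unknown* if some algorithm returns $\emptyset$ there. Act optimally in the model that uses the predicted means at known pairs and pays $1$ forever from unknown pairs. The model changes only after a visit to an unknown pair. Let $q_t$ be the conditional probability of such a visit during $[t,t+H)$.

When the current predictors are accurate, couple the true MDP with the model for $H$ steps or until an unknown pair is met. This shows that the model's optimal value $\hat V$ satisfies

$$\hat V(x_t)\ge V^*(x_t)-\frac{2\rho}{1-\gamma},\qquad V_t\ge\hat V(x_t)-\frac{q_t+2\rho}{1-\gamma}.$$

A mistake then requires $q_t>\rho$. The sum of $q_t$ over times preceded by at most $dm$ unknown visits has expectation at most $H(dm+1)$. Markov's inequality and the KWIK guarantees bound the total number of mistakes by $2H(dm+1)/(\rho\delta)$, with probability at least $1-\delta$. This proves (a). $\square$

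## 2.4 The Planning and Worst-Case Assumptions

Our bounds concern experience only. Algorithm 2 plans exactly, solves a finite game, and handles a set $\mathcal C$ that may be exponentially large. It is also given $T$ and $D_\alpha(b)$. Theorem 4 does not say that a fast agent yields a fast KWIK algorithm.

The theorems classify function classes over all features and rewards. A class with exponent $1$ may still be easy in a particular MDP. The lower bound uses coordinates with known means, and it lets $d$, $1/\epsilon$ and $1/(1-\gamma)$ grow polylogarithmically with $T$. We do not claim the same classification when these parameters are held fixed.

## 2.5 Related Work

Li et al. (2011) developed KWIK learning as a general sufficient condition for PAC-MDP exploration. Osband and Van Roy (2014) bounded episodic regret using eluder dimension and covering numbers, and Wu et al. (2023) bounded the number of suboptimal episodes in similar terms. Kakade et al. (2020) obtained episodic regret bounds for kernelized dynamics with Gaussian noise. These results give sufficient conditions for efficient learning.

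The closest converse is that of Foster et al. (2020) for contextual bandits. They show that weak forms of the star number and eluder dimension are necessary for logarithmic regret with stochastic and adversarial contexts, respectively. Presenting each part of a hard sequence for a block of time is an idea from that work and from apple tasting. Theorem 3 places the sequence in one stationary MDP, handles the averaging over coin tosses in Kakade's criterion, and treats all numbers of stages.

Foster et al. (2021) separate estimation from exploration in episodic problems, and bound the cost of exploration in bandits using the star number. Algorithm 2 has the same division of labor. Raman et al. (2024) prove a classification into rates $1$, $\sqrt T$ and $T$ for binary apple tasting, governed by a different parameter. To our knowledge, neither the classification in Theorem 4 nor the bounds at every $T$ in Theorems 2 and 3 have appeared for mistakes in RL without resets.

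## Conclusion

For Gaussian dynamics with finitely many actions and worst-case known features and rewards, the guarantee of Strehl and Littman extends to exactly the KWIK-learnable classes. A strictly larger collection, those with polynomial star number, can be explored with about $\sqrt T$ mistakes by auditing an ordinary forecaster. For all other classes, no exponent below $1$ is attainable. Whether the auditor can be implemented efficiently from regression and planning oracles remains open.
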